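\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\dto}{\xrightarrow{\mathcal{D}}}
\newcommand{\pto}{\xrightarrow{\mathbb{P}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\title{An Asymptotically Normal Test for Constancy of the Variance\\ without Fourth Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schmidt, Wornowizki, Fried and Dehling proved that Gini's mean difference of logarithmic block variances is asymptotically normal for absolutely regular time series with more than $14/3$ moments and blocks longer than $\sqrt n$. We show that for shorter blocks it is asymptotically normal as soon as the variance exists, under strong mixing and for mean functions with jumps. A new studentization turns this into a consistent test that needs no long-run variance. For blocks of length $n^s$ with $s\ge1/2$ and geometric mixing, this test requires just over $2+2s$ moments, where the original test requires more than $2+2/s$. Counterexamples show that our ranges of block lengths are sharp, apart from boundary cases, for every moment order and every mixing exponent greater than one. Under the original assumptions, the new test has higher local power, and the original limit theorem extends from $s<3/4$ to $s<7/9$ but fails at $s=7/9$.
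\end{abstract}

\section{Introduction}

Many tests for a constant variance rest on a central limit theorem for the squared observations, and therefore assume a finite fourth moment. Examples are the cumulative sum tests of Incl\'an and Tiao \cite{IT}, Lee and Park \cite{LP} and Dette, Wu and Zhou \cite{DWZ}. The hypothesis itself only needs two moments, and heavy-tailed series often have fewer than four. Gerstenberger, Vogel and Wendler \cite{GVW} lower the moment requirements by using other measures of scale, in a setting with a constant mean and a single break.

We consider the model
\begin{equation}\label{eq:model}
X_i=\sigma(i/n)Y_i+\mu(i/n),\qquad 1\le i\le n,
\end{equation}
where $(Y_i)$ is strictly stationary with mean zero and variance one. The null hypothesis is $\sigma\equiv\sigma_H$. Fix $s\in(0,1)$, put $\ell=\lfloor n^s\rfloor$ and $b=\lfloor n/\ell\rfloor$, and let $\hat\sigma_j^2$ be the empirical variance (with divisor $\ell$) of the observations in the block $B_j=\{(j-1)\ell+1,\dots,j\ell\}$. Wornowizki, Fried and Meintanis \cite{WFM} introduced the statistic
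\[
U(n)=\frac1{b(b-1)}\sum_{1\le j\ne k\le b}\bigl|\log\hat\sigma_j^2-\log\hat\sigma_k^2\bigr|.
\]
The main result of Schmidt, Wornowizki, Fried and Dehling \cite[Theorem 2.5]{SWFD} states that, under the null hypothesis,
\begin{equation}\label{eq:old}
\sqrt b\Bigl(\frac{\sqrt\ell}{\kappa}U(n)-\frac2{\sqrt\pi}\Bigr)\dto\No(0,\psi^2),\qquad \psi^2=\frac43+\frac8\pi(\sqrt3-2),
\end{equation}
where $\kappa^2>0$ is the long-run variance of $(Y_i^2)$. Their assumptions entail $1/2<s<3/4$, more than $2+2/s>14/3$ moments, absolute regularity with a polynomial rate of exponent above $6$, and a Lipschitz mean.

The closest later work is by Dehling, Giraudo and Schmidt \cite{DGS}. They treat U-statistics of general local moments of Bernoulli shifts, under a dependence condition not comparable with mixing. For $U(n)$ they need $b/\ell\to0$ and four moments, and more than four for the explicit centring in \eqref{eq:old}. Schmidt \cite{Schmidt} studies the analogous statistic of block means under strong mixing. In these results, the U-statistic is shown to be asymptotically normal by way of the asymptotic normality of its entries.

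We show that the entries need not have any limit law. Let the strong mixing coefficients be $O(k^{-a})$ with $a>1$. For $1/(1+a)<s<1/2$, the statistic $U(n)$ is asymptotically normal with no moment assumption beyond the model \eqref{eq:model}, and with no regularity assumption on the tails. The reason is that the entries are at most of order $\log n$, whereas their spread is at least $\ell^{-1/2-o(1)}$. So no single block matters when there are many more than $\ell$ of them.

Since $\kappa$ may not exist, a feasible test needs a different centring and scaling. We centre $U(n)$ by the mean distance between entries that are three blocks apart. Comparing all differences with neighbouring ones goes back to von Neumann \cite{vN}. For independent data it underlies the coefficients of Chatterjee \cite{Ch} and of Deb, Ghosal and Sen \cite{DeGS}, the latter being closest in form to ours. Here it has the additional effect that an isolated extreme block cancels exactly. The resulting statistic is asymptotically standard normal for the short blocks above, and also for long blocks under fewer than four moments if the mixing is fast. We determine the exact trade-off between $s$, $a$ and the number of moments. We also recover \eqref{eq:old} under weaker assumptions than those of \cite{SWFD}.

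Section \ref{sec:main} states the assumptions and the main theorems. Section \ref{sec:outline} reduces the two main limit theorems to a few propositions. Section \ref{sec:ext} treats local alternatives and the sharpness of the conditions. The remaining proofs are in the appendix.

\section{Main Results}\label{sec:main}

\subsection{Basic Definitions and Assumptions}

\begin{definition}
The strong mixing coefficients of a strictly stationary sequence $(Y_i)_{i\in\mathbb Z}$ are
\[
\alpha(k)=\sup\bigl\{|\Pb(A\cap B)-\Pb(A)\Pb(B)|:A\in\sigma(Y_i,i\le0),\ B\in\sigma(Y_i,i\ge k)\bigr\}.
\]
\end{definition}

These coefficients are dominated by those of absolute regularity. Write $S_m=\sum_{i=1}^m(Y_i^2-1)$. We use the following assumptions.
\begin{itemize}
\item[(B1)] $\alpha(k)\le Ck^{-a}$ for some $a>1$.
\item[(B2)] $\E|Y_1|^p<\infty$ for some $p\ge2$.
\item[(B3)] The sequence $(S_m)_{m\ge1}$ is not bounded in probability.
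\item[(B4)] The function $\mu$ has bounded variation. It is Lipschitz if $s\ge1/2$, and constant if $s\ge3/4$.
\end{itemize}
Assumption (B2) always holds with $p=2$. Moments and mixing enter jointly through
\[
r=\frac{p(a+1)}{2a+p}.
\]
This is the exponent in the Fuk--Nagaev inequality for $S_m$; see Rio \cite[Chapter 6]{Rio}. It tends to $p/2$ as $a\to\infty$. The inequality $r>2$ is equivalent to $a(1-4/p)>1$, and then the series $\kappa^2=\sum_{k\in\mathbb Z}\Cov(Y_0^2,Y_k^2)$ converges absolutely.

\begin{example}
Assumption (B3) replaces the condition $\kappa>0$, and is equivalent to it if $r>2$ (see Section \ref{app:trunc}). It holds for independent $Y_i$ with $|Y_1|$ not constant. It also holds whenever $(S_m-c_m)/a_m$ has a non-degenerate limit law for some $c_m$ and some $a_m\to\infty$. Stable limit theorems of this kind are known for many heavy-tailed models, including the squares of GARCH(1,1) processes \cite{BJMW}.
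\end{example}

If some $\hat\sigma_j$ vanishes, we give our statistics the value $+\infty$.

\subsection{Asymptotical Results}

Our first result is the central limit theorem for $U(n)$.

\begin{theorem}\label{thm:U}
Assume (B1)--(B4) and $s>1/(1+a)$. Suppose that $s<1/2$ or $r>2$. Then there are constants $\theta_n,v_n>0$ such that, under the null hypothesis,
\[
\frac{U(n)-\theta_n}{v_n}\dto\No(0,1).
\]
If $r>2$, one can take $\theta_n\sim2\kappa/\sqrt{\pi\ell}$ and $v_n=\psi\kappa/\sqrt n$.
\end{theorem}

The constants are given in Section \ref{sec:bounded}. The explicit centring of \eqref{eq:old} is available if the block sums are close enough to normal, in the sense that
\begin{equation}\label{eq:W}
\int_\R\bigl|\Pb(S_\ell\le\kappa\sqrt\ell\,x)-\Phi(x)\bigr|\,dx=o(b^{-1/2}),
\end{equation}
where $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{thm:79}
Assume (B1)--(B3), $r>2$ and \eqref{eq:W}, and let $\mu$ be Lipschitz. Under the null hypothesis, \eqref{eq:old} holds for $1/2<s<7/9$. It fails for $s=7/9$ and $\mu(x)=x^2$.
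\end{theorem}

The assumptions of \cite[Theorem 2.5]{SWFD} imply those of Theorem \ref{thm:79}; see Section \ref{app:lit}.

\subsection{Studentization without a Long-run Variance}

Let $A=(A_{jk})_{1\le j\ne k\le b}$ be a symmetric array. Put $A_{j\cdot}=\sum_{k\ne j}A_{jk}$ and $A_{\cdot\cdot}=\sum_jA_{j\cdot}$. With indices read modulo $b$, define
\[
W_j[A]=\frac{A_{j\cdot}+A_{j+3,\cdot}}{b-2}-\frac{A_{\cdot\cdot}}{(b-1)(b-2)}-A_{j,j+3},\qquad1\le j\le b.
\]
Up to sign, these are entries of the U-centred array of Sz\'ekely and Rizzo \cite{SR}. For $x\in\R^b$, let $W(x)=W[(|x_j-x_k|)_{j\ne k}]$, let $U(x)$ be Gini's mean difference of $x_1,\dots,x_b$, and let $D(x)=b^{-1}\sum_j|x_j-x_{j+3}|$. Summation gives
\begin{equation}\label{eq:sumW}
\sum_jW_j[A]=\frac{A_{\cdot\cdot}}{b-1}-\sum_jA_{j,j+3},\qquad\sum_jW_j(x)=b\,(U(x)-D(x)).
\end{equation}
With $\hat\nu=(\log\hat\sigma_j^2)_{j\le b}$, our test statistic is
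\[
T(n)=\frac{b\,(U(n)-D(\hat\nu))}{N(W(\hat\nu))},\qquad N(w)=\Bigl(\sum_jw_j^2+2\Bigl(\sum_jw_jw_{j+1}\Bigr)_+\Bigr)^{1/2},
\]
where $0/0=0$. Its only tuning parameter is $\ell$.

\begin{theorem}\label{thm:T}
Assume (B1)--(B4) and
\[
\frac1{1+a}<s<\max\Bigl(\frac12,\,r-1\Bigr).
\]
Then $T(n)\dto\No(0,1)$ under the null hypothesis.
\end{theorem}

\begin{example}
For geometrically mixing processes, the moment conditions are as follows.
\begin{center}
\begin{tabular}{l|cc}
 & $0<s<1/2$ & $1/2<s<3/4$\\\hline
Theorem 2.5 of \cite{SWFD} & not covered & $p>2+2/s$\\
Theorem \ref{thm:U} & $p=2$ & $p>4$\\
Theorem \ref{thm:T} & $p=2$ & $p>2+2s$
\end{tabular}
\end{center}
\end{example}

We reject the hypothesis when $T(n)$ exceeds an upper standard normal quantile. Consistency also needs only two moments.

\begin{theorem}\label{thm:cons}
Assume (B1) and $s>1/(1+a)$. Let $\mu$ have bounded variation, and let $\sigma\ge\sigma_0>0$ be c\`adl\`ag. Then
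\[
U(n)\pto\int_0^1\!\!\int_0^1|\log\sigma^2(x)-\log\sigma^2(y)|\,dx\,dy.
\]
If $\sigma$ is not almost everywhere constant, then $T(n)\pto\infty$.
\end{theorem}

\section{Outline and Main Ideas of the Proofs}\label{sec:outline}

In this section (B1)--(B3) hold and $s>1/(1+a)$, which means that
\begin{equation}\label{eq:bl}
b\,\ell^{-a}\to0.
\end{equation}
By scale invariance we take $\sigma_H=1$. We write $\omega=\sqrt{b/\ell}\sim n^{1/2-s}$. The letters $c,C$ denote positive constants independent of $n$, and $n$ is always large. ``With high probability'' means with probability tending to one. The definitions give
\begin{equation}\label{eq:lip}
\begin{gathered}
\|W[A]\|_1\le\sum_j|A_{j,j+3}|+\frac Cb\sum_{j\ne k}|A_{jk}|,\\
b\,|U(x)-U(y)|+\|W(x)-W(y)\|_1\le C\|x-y\|_1,
\end{gathered}
\end{equation}
as well as
\begin{equation}\label{eq:N}
\|w\|_2\le N(w)\le\sqrt3\|w\|_2,\qquad|N(w)^2-N(w')^2|\le3\|w-w'\|_2(\|w\|_2+\|w'\|_2).
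\end{equation}

\subsection{A first Approximation}

Let $\bar Y_j$ and $V_j$ be the empirical mean and variance of $(Y_i)_{i\in B_j}$, so that $V_1=1+S_\ell/\ell-\bar Y_1^2$. We first keep the logarithms away from their singularity.

\begin{lemma}\label{lem:low}
Assume only (B1) and \eqref{eq:bl}. Let $\mu$ have bounded variation, and let $\sigma\ge\sigma_0>0$, where $\sigma$ may depend on $n$. There is $c_0\in(0,1)$ such that $\min_{j\le b}\min(V_j,\hat\sigma_j^2)\ge c_0$ with high probability.
\end{lemma}

Put $\nu_j=\log(V_j\vee c_0)$. For each $n$, this is a stationary sequence.

\begin{proposition}\label{prop:mean}
Assume (B4) and $s<\max(1/2,r-1)$. Under the null hypothesis, $\|\hat\nu-\nu\|_1=O_\Pb(\omega n^{-\varepsilon_0})$ for some $\varepsilon_0>0$.
\end{proposition}

\subsection{Spread and Truncation}

The next lemma takes the place of the central limit theorem within a block. It is a quantitative relative of Bradley's dichotomy \cite{Br94} between tightness and dissipation of partial sums.

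\begin{lemma}\label{lem:spread}
For every $\gamma\in(0,1/2)$,
\[
\limsup_{m\to\infty}\ \sup_x\Pb(x\le S_m\le x+m^\gamma)\le3/4.
\]
\end{lemma}

For a level $M=M_n$, put $\xi_j=\max(-M,\min(\nu_j,M))$ and $e_j=\nu_j-\xi_j$. Both are non-decreasing functions of $\nu_j$. Hence
\[
|\nu_j-\nu_k|=|\xi_j-\xi_k|+|e_j|+|e_k|-R_{jk},\qquad R_{jk}=2\min(|e_j|,|e_k|)\1\{e_je_k>0\}.
\]
The linear map $W[\cdot]$ annihilates arrays of the form $A_{jk}=u_j+u_k$. Therefore
\begin{equation}\label{eq:cancel}
W(\nu)=W(\xi)-W[R].
\end{equation}
Thus $W$ is affected by the truncation only through \emph{pairs} of extreme blocks. This is why Theorem \ref{thm:T} needs fewer moments than Theorem \ref{thm:U}.

\begin{proposition}\label{prop:trunc}
Let $s<\max(1/2,r-1)$, and let $\varepsilon>0$ be small enough. There are $M=M_n$ and $d=d_n\ge\ell^{-1/2}n^{-\varepsilon}$ such that
\begin{equation}\label{eq:Md}
M=o(\sqrt b\,d),\qquad\sup_x\Pb(x\le\xi_1\le x+d)\le4/5,
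\end{equation}
and $\|W(\nu)-W(\xi)\|_1=o_\Pb(M)$. If $s<1/2$ or $r>2$, then $\xi_j=\nu_j$ for all $j\le b$ with high probability.
\end{proposition}

\subsection{Bounded Triangular Arrays}\label{sec:bounded}

Let $F$ be the distribution function of $\xi_1$. Define
\begin{gather*}
h(x)=\E|x-\xi_1|,\qquad\theta_n=\E h(\xi_1),\qquad\gamma_k=\Cov(h(\xi_1),h(\xi_{1+k})),\\
\phi_j(t)=\1\{\xi_j\le t\}-F(t),\qquad\Gamma_k(t,u)=\E\phi_1(t)\phi_{1+k}(u),\qquad\tau_n^2=4\iint(\Gamma_0^2+2\Gamma_1^2).
\end{gather*}

\begin{proposition}\label{prop:array}
For each $n$, let $(\xi_j)$ be any strictly stationary sequence with $|\xi_j|\le M$ whose mixing coefficient at lag $k+1$ is at most $C(k\ell)^{-a}$ for $k\ge1$. Then:
\begin{itemize}
\item[(a)] $b(U(\xi)-\theta_n)=2\sum_{j\le b}(h(\xi_j)-\theta_n)+O_\Pb(M)$.
\item[(b)] $|\sum_jW_j(\xi)|+\|W(\xi)\|_2=O_\Pb(\sqrt b\,\theta_n+M)$.
\item[(c)] If \eqref{eq:Md} holds, then $\min(\theta_n,\tau_n)\ge d/50$, and
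\[
\frac{\sum_jW_j(\xi)}{\sqrt b\,\tau_n}\dto\No(0,1),\qquad\frac{N(W(\xi))}{\sqrt b\,\tau_n}\pto1.
\]
\end{itemize}
\end{proposition}

Adjacent entries may be arbitrarily dependent here. The lag three is chosen so that their dependence adds only the non-negative term $\Gamma_1^2$ to $\tau_n^2$. For the linear term in (a), degeneracy has to be excluded separately. We do this by an infinite divisibility argument.

\begin{proposition}\label{prop:lin}
Let $s<1/2$ or $r>2$, and take the array of Proposition \ref{prop:trunc} with $\varepsilon$ small enough. Put $v_n^2=4(\gamma_0+2\gamma_1)/b$. Then $bv_n^2\ge cd^2$ and
\[
\frac2{bv_n}\sum_{j\le b}(h(\xi_j)-\theta_n)\dto\No(0,1).
\]
If $r>2$, then $\theta_n\sim2\kappa/\sqrt{\pi\ell}$, $v_n\sim\psi\kappa/\sqrt n$ and $\tau_n\sim\tau\kappa/\sqrt\ell$, where $\tau^2=\frac43-\frac4\pi(\sqrt3-1)$.
\end{proposition}

\subsection{Proofs of Theorems \ref{thm:U} and \ref{thm:T}}

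Take $\varepsilon<\varepsilon_0$ in Proposition \ref{prop:trunc}. Proposition \ref{prop:mean} then gives $\|\hat\nu-\nu\|_1=o_\Pb(\sqrt b\,d)$.

Under the assumptions of Theorem \ref{thm:U}, we have $\nu=\xi$ with high probability. By \eqref{eq:lip} and Proposition \ref{prop:array}(a),
\[
b(U(n)-\theta_n)=2\sum_{j\le b}(h(\xi_j)-\theta_n)+o_\Pb(\sqrt b\,d).
\]
The theorem now follows from Proposition \ref{prop:lin}.

Under the assumptions of Theorem \ref{thm:T}, Proposition \ref{prop:trunc} and \eqref{eq:lip} give $\|W(\hat\nu)-W(\xi)\|_1=o_\Pb(\sqrt b\,d)$. Since $\|\cdot\|_2\le\|\cdot\|_1$, the theorem follows from \eqref{eq:sumW}, \eqref{eq:N} and Proposition \ref{prop:array}(c). \qed

\section{Extensions}\label{sec:ext}

\subsection{Local Alternatives}

Where both tests apply, the new studentization gains power.

\begin{theorem}\label{thm:local}
Assume (B1)--(B3), $r>2$, \eqref{eq:W} and $1/2<s<7/9$, and let $\mu$ be Lipschitz. Let $\sigma^2(x)=\sigma_H^2\exp(\kappa\ell^{-1/2}b^{-1/4}g(x))$ with $g$ of bounded variation, and put $\Lambda=\pi^{-1/2}\bigl(\int_0^1g^2-(\int_0^1g)^2\bigr)$. Then
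\[
\sqrt b\Bigl(\frac{\sqrt\ell}\kappa U(n)-\frac2{\sqrt\pi}\Bigr)\dto\No(\Lambda,\psi^2),\qquad T(n)\dto\No(\Lambda/\tau,1).
\]
\end{theorem}

We have $\tau^2\approx0.401$ and $\psi^2\approx0.651$. Whenever $\Lambda>0$, the test based on $T(n)$ therefore has strictly higher asymptotic power than the test based on \eqref{eq:old}, even if the latter uses the true value of $\kappa$.

\subsection{Sharpness of the Conditions}

\begin{theorem}\label{thm:sharp}
Let $a>1$, $p\ge2$, $\mu\equiv0$ and $\sigma\equiv1$. In each of the following cases, there is a process satisfying (B1)--(B3) with the stated property.
\begin{itemize}
\item[(a)] If $s\le1/(1+a)$: $\liminf_n\Pb(U(n)=T(n)=\infty)>0$.
\item[(b)] If $s\ge1/2$ and $r<2$: there are no constants $\theta_n,v_n$ with $(U(n)-\theta_n)/v_n\dto\No(0,1)$.
\item[(c)] If $s\ge1/2$ and $r<1+s$: $T(n)\pto-\infty$ along a subsequence.
\end{itemize}
\end{theorem}

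Thus the conditions on $(s,a,p)$ in Theorems \ref{thm:U} and \ref{thm:T} cannot be relaxed, except possibly on the boundaries $r=2$ and $r=1+s$, respectively. We do not settle these two boundary cases.

\appendix
\section{Proofs}

The results quoted from the literature are stated in Section \ref{app:lit}. We write $\osc_jf$ for the oscillation of $f$ on $\{i/n:i\in B_j\}$. We often use that the empirical standard deviation is a seminorm, bounded both by the root mean square and by the oscillation. Strong mixing implies ergodicity, so the mean ergodic theorem gives $\E|V_1-1|\to0$.

\subsection{A first Approximation}

We begin with a simple inequality of Fuk--Nagaev type.

\begin{lemma}\label{lem:tail}
Let $\eta_i=f(Y_i)$ be centred, with $\E|\eta_1|^q<\infty$ for some $q>1$. Let $1<\rho<\min(2,q(a+1)/(a+q))$. Then, uniformly in $m\ge1$, $x>0$ and weights $|w_i|\le1$,
\[
\Pb\Bigl(\Bigl|\sum_{i\le m}w_i\eta_i\Bigr|>x\Bigr)\le Cmx^{-\rho},\qquad\E\Bigl|\sum_{i\le m}w_i\eta_i\Bigr|\le Cm^{1/\rho}.
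\]
\end{lemma}

\begin{proof}
The second bound follows from the first by integration, and in the first we may assume $x\ge1$. For $u>2a/(a-1)$ we have $\sum_k\alpha(k)^{1-2/u}<\infty$. If $q>2a/(a-1)$, the covariance inequality and Chebyshev's inequality give the bound $Cmx^{-2}$.

Otherwise take $u>2a/(a-1)\ge q$. Split $\eta_i$ according to whether $|\eta_i|\le K$, and centre both parts. The weighted sum of the bounded parts has variance at most $CmK^{2-2q/u}$. The other sum has $L^1$-norm at most $CmK^{1-q}$. The choice $K^{1+q-2q/u}=x$ bounds the probability by
\[
Cm\,x^{-1-(q-1)/(1+q-2q/u)}.
\]
As $u\downarrow2a/(a-1)$, the exponent of $1/x$ tends to $q(a+1)/(a+q)$.
\end{proof}

For $p>2$ and $q=p/2$, the lemma applies to $Y_i$ and to $Y_i^2-1$ with any $\rho\in(1,\min(2,r))$. For $\eta_i=Y_i$ and $q=2$ it allows some $\rho>4/3$, because $a>1$. Hence
\begin{equation}\label{eq:Ybar}
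\bar Y_1^2=O_\Pb(\ell^{-1/2-\varepsilon_1})\quad\text{for some }\varepsilon_1>0.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:low}]
Choose $y>0$ with $\Pb(Y_1>y)>0$ and $\Pb(Y_1<-y)>0$. As $\mu$ has bounded variation, every block contains an interval of length at least $c\ell$ on which $\mu(\cdot/n)$ oscillates by at most $\sigma_0y$. Inside it, choose $K=\lceil a\rceil$ intervals of length $m\asymp\ell$, separated by gaps of length $m$.

On each of them, the number of $i$ with $Y_i>y$ has variance $O(m)$. It is therefore below half of its mean with probability at most $C/m$. This happens on all $K$ intervals with probability at most $(C/m)^K+K\alpha(m)\le C\ell^{-a}$. The same argument applies to $Y_i<-y$.

By \eqref{eq:bl}, with high probability every block contains at least $c\ell^2$ pairs $(i,k)$ with $Y_i-Y_k\ge2y$ and $X_i-X_k\ge\sigma_0y$. Now use $\hat\sigma_j^2=(2\ell^2)^{-1}\sum_{i,k\in B_j}(X_i-X_k)^2$ and the same identity for $V_j$.
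\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mean}]
We work on the event of Lemma \ref{lem:low}. There $|\hat\nu_j-\nu_j|\le C|\hat\sigma_j-\sqrt{V_j}|\le C\osc_j\mu$. So $\|\hat\nu-\nu\|_1\le C$, which settles $s<1/2$.

For $s\ge1/2$, let $\bar\mu_j$ be the average of $\mu(i/n)$ over $B_j$. Then $\hat\sigma_j^2=V_j+2K_j+\Delta_j$, where
\[
K_j=\frac1\ell\sum_{i\in B_j}Y_i(\mu(i/n)-\bar\mu_j),\qquad\Delta_j=\frac1\ell\sum_{i\in B_j}(\mu(i/n)-\bar\mu_j)^2\le Cb^{-2}.
\]
Choose $\rho$ with $1+s<\rho<\min(2,r)$. Lemma \ref{lem:tail} gives
\begin{equation}\label{eq:cross}
\sum_j\E|K_j|\le C\ell^{1/\rho-1}\le C\omega n^{s/\rho-1/2},
\end{equation}
and $s/\rho<1/2$. Finally, $\sum_j\Delta_j\le C\omega n^{2s-3/2}$, and this sum vanishes for $s\ge3/4$ by (B4).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Put $x_j=\log\sigma^2(j\ell/n)$. On the event of Lemma \ref{lem:low},
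\[
|\hat\nu_j-x_j|\le C\Bigl(\osc_j\mu+(\osc_j\sigma)\Bigl(\frac1\ell\sum_{i\in B_j}Y_i^2\Bigr)^{1/2}+|V_j-1|\Bigr).
\]
Since $\sigma$ and $\mu$ are Riemann integrable, $\|\hat\nu-x\|_1=o_\Pb(b)$. For the same reason, $U(x)$ converges to the double integral and $D(x)\to0$. By \eqref{eq:sumW} and \eqref{eq:lip}, these limits carry over to $U(n)$ and $D(\hat\nu)$.

Markov's inequality gives $\max_j\hat\sigma_j^2\le n^2$ with high probability. The denominator of $T(n)$ is therefore $O_\Pb(\sqrt b\log n)$. If the integral is positive, the numerator is at least $cb$ with high probability.
\end{proof}

\subsection{Proof of Lemma \ref{lem:spread}}

Let $f_m(t)=|\E e^{itS_m}|$. We first show that
\begin{equation}\label{eq:mult}
\chi(t):=\sup_{|u|\le t}\ \sup_{m,k\ge0}|f_{m+k}(u)-f_m(u)f_k(u)|\to0\qquad(t\downarrow0).
\end{equation}
For $g\ge1$, the sums $S_{m+k}$ and $S_m+(S_{m+k+g}-S_{m+g})$ differ by the difference of two variables distributed as $S_g$. Hence $\chi(t)\le C\alpha(g)+2\E\min(2,t|S_g|)$. Let $t\downarrow0$ and then $g\to\infty$.

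\emph{Step 1: there are arbitrarily small $t>0$ with $f_m(t)\le1/2$ for some $m$.} Suppose that $\inf_mf_m(t)\to1$ as $t\to0$. Then the symmetrized sums are tight, and so is $(S_m-c_m)$, where $c_m$ is a median of $S_m$. By stationarity, $|c_{2m}-2c_m|\le C$, and hence $|c_m-2^{-j}c_{2^jm}|\le C$ for all $j$. The ergodic theorem gives $c_k/k\to0$. Letting $j\to\infty$ yields $|c_m|\le C$, which contradicts (B3).

So there is $\delta>0$ such that, for arbitrarily small $t>0$, some $m$ has $f_m(t)\le1-\delta$. Then $f_{Jm}(t)\le(1-\delta)^J+J\chi(t)\le1/2$, if we first take $J$ large and then $t$ small.

\emph{Step 2: iteration.} Fix an integer $L\ge2$ and put $K=4L^2$. Suppose that $f_m(t)\le1/2$ and $K\chi(t)\le1/4$. The inequality $1-\cos Lx\le L^2(1-\cos x)$, applied to the symmetrized sum, gives $f_m(t/L)^2\le1-3/K$. Thus, for all $m'\ge Km$,
\[
f_{m'}(t/L)\le f_m(t/L)^K+K\chi(t)\le e^{-3/2}+1/4<1/2.
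\]
Start from a pair $(m_0,t_0)$ given by Step 1 with $K\chi(t_0)\le1/4$. By induction, $f_m(t_0L^{-j})\le1/2$ whenever $j\ge1$ and $m\ge K^jm_0$. So for all large $m$ there is $t_m$ with
\[
0<t_m\le Cm^{-\log L/\log(4L^2)},\qquad f_m(t_m)\le1/2.
\]
For $L$ large enough, $t_mm^\gamma\to0$. If $S_m$ lies in an interval of length $m^\gamma$ with probability $P$, then $f_m(t_m)\ge P-t_mm^\gamma-(1-P)$. Hence $P\le3/4+o(1)$. \qed

\subsection{Proof of Proposition \ref{prop:trunc}}\label{app:trunc}

Since $\nu_1\ge\log c_0$ and $\min(1,\bar Y_1^2)\le|\bar Y_1|$, we have
\begin{equation}\label{eq:nu}
|\nu_1|\le C\bigl(|S_\ell|/\ell+|\bar Y_1|\bigr),\qquad|\nu_1-S_\ell/\ell|\le C\bigl(S_\ell^2/\ell^2+\bar Y_1^2\bigr).
\end{equation}
Let a superscript $(g)$ indicate that a block is shifted to the right by $g$. Only $2g$ terms of the block sums change, so $\E|V_2-V_2^{(g)}|\le6g/\ell$. Consequently
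\begin{equation}\label{eq:shift}
\E|\xi_2-\xi_2^{(g)}|\le\E|\nu_2-\nu_2^{(g)}|\le Cg/\ell.
\end{equation}

\emph{Case 1: $r>2$.} The covariance inequality gives $\Cov(Y_0^2,Y_k^2)=O(k^{-a(1-4/p)})$. Hence $\Var S_m=m\kappa^2+O(m^{1-\delta})$ for some $\delta>0$. Lemma \ref{lem:spread} and Chebyshev's inequality now force $\kappa>0$.

The central limit theorem applies to $(Y_i^2-1)$ and to $(Y_i)$. Thus $S_\ell^2/\ell$ and $\ell\bar Y_1^2$ converge in law together with their means, so they are uniformly integrable. Put $z_j=\sqrt\ell\,\nu_j/\kappa$. By \eqref{eq:nu}, $z_1^2$ is uniformly integrable and
\begin{equation}\label{eq:z}
\E\bigl|z_1-S_\ell/(\kappa\sqrt\ell)\bigr|\le C\ell^{-1/2}.
\end{equation}
By \eqref{eq:shift} and $\alpha(g)\to0$, the pair $(z_1,z_2)$ converges in law to a pair of independent standard normal variables.

Choose $\eta_n\to0$ so slowly that $\eta_n\ge1/\log n$ and $\E z_1^2\1\{|z_1|>\eta_n\sqrt b\}\le\eta_n^3$. Take $M=\kappa\eta_n\omega$ and $d=\sqrt{\eta_n/\ell}$, and put $\bar z_j=\sqrt\ell\,\xi_j/\kappa$. Then
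\begin{equation}\label{eq:zbar}
\Pb(\xi_j\ne\nu_j\text{ for some }j\le b)\le\eta_n,\qquad\E|z_1-\bar z_1|\le\eta_n^2b^{-1/2}.
\end{equation}
Condition \eqref{eq:Md} holds because $M/(\sqrt b\,d)=\kappa\sqrt{\eta_n}$, $\sqrt\ell\,d\to0$ and $\bar z_1$ has a continuous limit law.

\medskip
In the other two cases we take $d=\ell^{-1/2}n^{-\varepsilon}$. By \eqref{eq:Ybar}, there is $\gamma<1/2$ such that, with high probability, $c_0\le V_1\le2$ and $2\ell d+\ell\bar Y_1^2\le\ell^\gamma$. On this event, $\nu_1\in[x,x+d]$ implies $V_1\in[e^x,e^x+2d]$. This confines $S_\ell$ to a non-random interval of length $\ell^\gamma$. By Lemma \ref{lem:spread}, the second part of \eqref{eq:Md} therefore holds as soon as $\Pb(|\nu_1|>M)\to0$.

\medskip
\emph{Case 2: $r\le2$ and $s<1/2$.} Take $M=2\log n$ and $\varepsilon<1/2-s$. Then $M=o(\sqrt b\,d)$, and $\Pb(\max_j|\nu_j|>M)\le b\,\Pb(V_1>n^2)\le b/n^2$.

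\medskip
\emph{Case 3: $r\le2$ and $1/2\le s<r-1$.} Take $M=\omega n^{-2\varepsilon}=o(\sqrt b\,d)$ and fix $\rho\in(1+s,r)$. By \eqref{eq:nu} and Lemma \ref{lem:tail}, $\Pb(|\nu_1|>x)\le C\ell^{1-\rho}x^{-\rho}$. With $\pi_n=\ell^{1-\rho}M^{-\rho}$ and $\varepsilon$ small, we obtain
\[
\Pb(e_1\ne0)\le C\pi_n,\qquad\E|e_1|\le CM\pi_n,\qquad b\pi_n^2\asymp n^{1+s-\rho+4\rho\varepsilon}\to0.
\]
The probability that some $R_{j,j+3}$ is non-zero is at most $Cb(\pi_n^2+\ell^{-a})\to0$. Moreover,
\[
\frac{R_{\cdot\cdot}}b\le\frac2b\,\#\{j\le b:e_j\ne0\}\sum_{k\le b}|e_k|=O_\Pb(b\pi_n^2M)=o_\Pb(M).
\]
The claim follows from \eqref{eq:cancel} and \eqref{eq:lip}. \qed

\subsection{Bounded Triangular Arrays}

The next lemma follows from Bernstein's blocking method.

\begin{lemma}\label{lem:clt}
Let $(\xi_j)$ be as in Proposition \ref{prop:array}, and let $\zeta_j=G_n(\xi_j,\dots,\xi_{j+3})$ with $|\zeta_j|\le4M$. Put $\varsigma^2=\Var\zeta_1+2\sum_{k=1}^4\Cov(\zeta_1,\zeta_{1+k})$. If $\varsigma^2>0$, $\Var\zeta_1=O(\varsigma^2)$ and $M=o(\sqrt b\,\varsigma)$, then
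\[
\frac1{\sqrt b\,\varsigma}\sum_{j\le b}(\zeta_j-\E\zeta_j)\dto\No(0,1).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:bl}, the absolute covariances at lags $k\ge5$ add up to $O(M^2\ell^{-a})=o(\varsigma^2)$. So a sum of any $m$ of the $\zeta_j$ has variance $O(m\varsigma^2)$, and a sum of $L\to\infty$ consecutive ones has variance $(1+o(1))L\varsigma^2$.

Choose $L\to\infty$ with $L=o(b)$ and $LM=o(\sqrt b\,\varsigma)$. Form groups of $L$ consecutive indices, separated by gaps of four. The gaps and the last incomplete group contribute $o_\Pb(\sqrt b\,\varsigma)$. Replacing the group sums by independent copies changes the characteristic function by $O(b\ell^{-a})=o(1)$. Each group sum is bounded by $4LM=o(\sqrt b\,\varsigma)$, so Lindeberg's theorem applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:array}]
Regard $\phi_j$ as an element of $L^2[-M,M]$, and put $P_{jk}=\langle\phi_j,\phi_k\rangle$. Then
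\begin{equation}\label{eq:hilbert}
|\xi_j-\xi_k|=\|\phi_j\|^2+\|\phi_k\|^2-2P_{jk},\qquad\|\phi_j\|^2=h(\xi_j)-\theta_n/2\le2M.
\end{equation}
Let $\Sigma=\sum_{j\le b}\phi_j$. The covariance inequality gives $\E\Sigma(t)^2\le Cb$ for each $t$, so $\E\|\Sigma\|^2\le CbM$. Since $P_{\cdot\cdot}=\|\Sigma\|^2-\sum_j\|\phi_j\|^2$ and $P_{j\cdot}=\langle\phi_j,\Sigma-\phi_j\rangle$, we get
\begin{equation}\label{eq:P}
P_{\cdot\cdot}=O_\Pb(bM),\qquad\max_j|P_{j\cdot}|=O_\Pb(\sqrt b\,M).
\end{equation}
Summing \eqref{eq:hilbert} over $j\ne k$ proves (a).

By \eqref{eq:hilbert}, $W(\xi)=-2W[P]$. Put $\zeta_j=2\langle\phi_j,\phi_{j+3}\rangle$, now without reducing the indices modulo $b$. This changes three terms by $O(M)$. From \eqref{eq:sumW} and \eqref{eq:P},
\begin{equation}\label{eq:Wzeta}
\sum_jW_j(\xi)=\sum_{j\le b}\zeta_j+O_\Pb(M),\qquad\|W(\xi)-\zeta\|_2=O_\Pb(M).
\end{equation}
Expectations of products of the $\phi_j(t)$ factorize up to $O(\ell^{-a})$ across any omitted index. Integrating, we find $\E\zeta_1=O(M\ell^{-a})$ and, with errors $O(M^2\ell^{-a})=o(M^2/b)$,
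\begin{equation}\label{eq:mom}
\E\zeta_1^2\approx4\iint\Gamma_0^2,\qquad\E\zeta_1\zeta_2\approx4\iint\Gamma_1^2,\qquad\E\zeta_1\zeta_{1+k}\approx0\quad(k=2,3,4).
\end{equation}
In the second relation we separate $\{1,2\}$ from $\{4,5\}$, and in the third we separate the index $1$ from the others.

Next, $\theta_n=2\int F(1-F)$ and $\Gamma_k(t,u)^2\le\Gamma_0(t,t)\Gamma_0(u,u)$, so $\tau_n^2\le3\theta_n^2$. By \eqref{eq:mom} and the covariance inequality, both $\E(\sum_j\zeta_j)^2$ and $\E\sum_j\zeta_j^2$ are $O(b\tau_n^2+M^2)$. Together with \eqref{eq:Wzeta}, this proves (b).

Now assume \eqref{eq:Md}, and let $x_0=\inf\{t:F(t)\ge1/10\}$. Then $1/10\le F\le9/10$ on $[x_0,x_0+d]$. Since $\Gamma_0(t,u)=F(t)(1-F(u))$ for $t\le u$, both $\theta_n$ and $\tau_n$ are at least $d/50$. In particular $M=o(\sqrt b\,\tau_n)$. By \eqref{eq:mom}, Lemma \ref{lem:clt} applies with $\varsigma\sim\tau_n$, and $b\,\E\zeta_1=o(M)$. This gives the first limit in (c).

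For $i=0,1$, the bound $|\zeta_j|\le4M$ and the covariance inequality yield
\[
\Var\sum_{j\le b}\zeta_j\zeta_{j+i}\le CbM^2\E\zeta_1^2+CbM^4\ell^{-a}=o(b^2\tau_n^4).
\]
Hence $\sum_j\zeta_j\zeta_{j+i}=4b\iint\Gamma_i^2+o_\Pb(b\tau_n^2)$. The main terms are non-negative, so the second limit follows from \eqref{eq:Wzeta} and \eqref{eq:N}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lin}]
We have $\theta_n\ge d/50$. For small $\varepsilon$, it follows that $\ell\theta_n\to\infty$ and, by \eqref{eq:Ybar}, that $\bar Y_1^2=o_\Pb(\theta_n)$. Also $\theta_n\le2\E|\xi_1|\le C\E|V_1-1|\to0$.

\emph{Step 1: $\gamma_0\ge c\theta_n^2$.} Otherwise $h(\xi_1)/\theta_n\to1$ in $L^2$ along a subsequence. By Jensen's inequality, $Z_n=(\xi_1-\E\xi_1)/\theta_n$ satisfies $|Z_n|\le h(\xi_1)/\theta_n$. Along a further subsequence, $Z_n$ therefore converges in law to some $Z$ with $|Z|\le1$. By uniform integrability, $\E|Z-Z'|=1$ for an independent copy $Z'$.

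With high probability, $1+S_\ell/\ell-\bar Y_1^2=\exp(\E\xi_1+\theta_nZ_n)$. So $S_\ell/(\ell\theta_n)$, shifted by suitable constants, also converges in law to $Z$. Let $\varphi\ge0$ be the characteristic function of $Z-Z'$. By \eqref{eq:mult}, for each fixed $K$ and $t$,
\[
f_{\lfloor\ell/K\rfloor}\bigl(t/(\ell\theta_n)\bigr)^2\to\varphi(t)^{1/K}.
\]
L\'evy's continuity theorem shows that $\varphi^{1/K}$ is a characteristic function. Thus $Z-Z'$ is bounded and infinitely divisible, hence constant, hence zero. This contradicts $\E|Z-Z'|=1$.

\emph{Step 2: $\liminf\gamma_1/\gamma_0\ge0$.} Put $\beta^2=\E h(\xi_1)^2$. By Step 1, $\theta_n^2\le\beta^2\le C\gamma_0$. For fixed $K$, the function $G=\min(h/\beta,K)$ is non-negative, bounded and $1/\beta$-Lipschitz. By \eqref{eq:shift}, for every $g$,
\[
|\Cov(G(\xi_1),G(\xi_2))|\le CK^2\alpha(g)+CKg/(\ell\beta).
\]
This covariance therefore tends to zero. Moreover, $\E G(\xi_1)\ge\theta_n/\beta-1/K$. Hence
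\[
\beta^{-2}\E h(\xi_1)h(\xi_2)\ge\E G(\xi_1)G(\xi_2)\ge\theta_n^2/\beta^2-2/K-o(1).
\]
This says $\gamma_1/\beta^2\ge-2/K-o(1)$, and we let $K\to\infty$.

\emph{Step 3.} Steps 1 and 2 give $\gamma_0+2\gamma_1\ge\gamma_0/2\ge cd^2$. For $k=2,3,4$ we have $\gamma_k=O(M^2\ell^{-a})=o(d^2)$. Lemma \ref{lem:clt} with $\zeta_j=h(\xi_j)$ gives the normal limit.

\emph{Step 4: the constants for $r>2$.} By Case 1 of Section \ref{app:trunc}, $(\bar z_1,\bar z_2)$ converges in law to independent standard normal variables $(Z,Z')$, with uniformly integrable squares. In particular, $\E|x-\bar z_1|\to h_0(x):=\E|x-Z|$ uniformly in $x$. Hence
\[
\sqrt\ell\,\theta_n/\kappa\to2/\sqrt\pi,\qquad4\ell\gamma_0/\kappa^2\to4\Var h_0(Z)=\psi^2,\qquad\ell\gamma_1\to0.
\]
The value of $4\Var h_0(Z)$ is taken from \cite{GV}.

For the array $\bar z$, Chebyshev's inequality gives $\Gamma_k(t,u)^2\le C(1+t^2)^{-1}(1+u^2)^{-1}$. By dominated convergence,
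\[
\ell\tau_n^2/\kappa^2\to4\iint\bigl(\Phi(t\wedge u)-\Phi(t)\Phi(u)\bigr)^2\,dt\,du.
\]
By \eqref{eq:hilbert}, this is the variance of the degenerate part in the Hoeffding decomposition of $|Z-Z'|$. It equals $\Var|Z-Z'|-2\Var h_0(Z)=2-4/\pi-\psi^2/2=\tau^2$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:local} and \ref{thm:79}}

We allow $1/2<s\le7/9$, so that $b=o(\ell)$ and $\ell=O(b^{7/2})$. Put $\lambda=\kappa\ell^{-1/2}b^{-1/4}$ and $g_j=g(j\ell/n)$.

\emph{Step 1: reduction to deterministic shifts.} Replace $\sigma^2$ on $B_j$ by the constant $e^{\lambda g_j}$. This changes $\hat\sigma_j$ by at most $C\lambda(\osc_jg)(\ell^{-1}\sum_{i\in B_j}Y_i^2)^{1/2}$. By Lemma \ref{lem:low}, it changes $\hat\nu$ by $O_\Pb(\lambda)=o_\Pb(\omega)$ in $\|\cdot\|_1$.

The block variance is now $e^{\lambda g_j}V_j+2e^{\lambda g_j/2}K_j+\Delta_j$. By \eqref{eq:cross}, dropping the middle terms costs $o_\Pb(\omega)$. For $V_j\ge c_0$,
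\[
\bigl|\log(e^{\lambda g_j}V_j+\Delta_j)-\nu_j-\lambda g_j-\Delta_j\bigr|\le C\Delta_j(|V_j-1|+\lambda+\Delta_j).
\]
These errors add up to $O_\Pb(b^{-1}\ell^{-1/2}+b^{-3})=o_\Pb(\omega)$. With \eqref{eq:zbar}, we obtain
\[
\bigl\|\sqrt\ell\,\hat\nu/\kappa-(\bar z+\delta)\bigr\|_1=o_\Pb(\sqrt b),\qquad\delta_j=b^{-1/4}g_j+\sqrt\ell\,\Delta_j/\kappa.
\]
By \eqref{eq:lip} and \eqref{eq:N}, it suffices to study $\bar z+\delta$.

If $s<7/9$, then $\delta_j=b^{-1/4}(g_j+o(1))$ uniformly in $j$. If $s=7/9$, $g=0$ and $\mu(x)=x^2$, then, after dividing the data by $\sigma_H$, we have $b^2\Delta_j=(j/b)^2/(3\sigma_H^2)+o(1)$. The same formula for $\delta_j$ then holds with $g$ replaced by $x^2/(3\kappa\sigma_H^2)$.

\emph{Step 2: normal approximation.} By \eqref{eq:W}, \eqref{eq:z} and \eqref{eq:zbar}, the $L^1$-Wasserstein distance between $\bar z_1$ and $\No(0,1)$ is $o(b^{-1/2})$. Hence $\sqrt\ell\,\theta_n/\kappa=2/\sqrt\pi+o(b^{-1/2})$. Since $\Phi$ is Lipschitz, the Kolmogorov distance is bounded by a multiple of the square root of the Wasserstein distance, so it is $o(b^{-1/4})$. For an independent copy $\bar z_1'$ and $|u|\le Cb^{-1/4}$, symmetry now gives
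\begin{equation}\label{eq:drift}
\E|\bar z_1-\bar z_1'+u|-\E|\bar z_1-\bar z_1'|=\int_0^{|u|}\Pb(|\bar z_1-\bar z_1'|\le t)\,dt=\frac{u^2}{2\sqrt\pi}+o(b^{-1/2}).
\end{equation}

\emph{Step 3: the effect of the shifts.} Put $Q_{jk}=|\bar z_j-\bar z_k+\delta_j-\delta_k|-|\bar z_j-\bar z_k|$, so that $|Q_{jk}|\le Cb^{-1/4}$. All $\bar z_j$ and $\bar z_j+\delta_j$ lie in $[-\sqrt b,\sqrt b]$. On this interval, write $|x-y|=\int(\1\{x\le t\}-\1\{y\le t\})^2dt$.

Suppose the smallest distance among $j,k,j',k'$ is $m+1\ge2$. Factorizing the indicators, we see that $\E Q_{jk}$ and $\E Q_{jk}Q_{j'k'}$ differ from their values under independence by $O(\sqrt b\,(m\ell)^{-a})$ and $O(b(m\ell)^{-a})$, respectively. There are $O(b^3)$ quadruples with any given smallest distance. For $\bar Q=Q_{\cdot\cdot}/(b(b-1))$, this yields
\[
\Var\bar Q\le Cb^{-1}\bigl(b^{-1/2}+b\ell^{-a}\bigr)=o(1/b).
\]
By \eqref{eq:drift}, $\E Q_{jk}=(\delta_j-\delta_k)^2/(2\sqrt\pi)+o(b^{-1/2})$ uniformly for $|j-k|\ge2$. Hence $\sqrt b\,\bar Q\pto\Lambda$.

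Likewise, $b^{-1}\sum_jQ_{j,j+3}$ has variance $O(b^{-3/2})$. Its mean is $o(b^{-1/2})$, because $\sum_j(g_j-g_{j+3})^2=O(1)$. Finally, $\|W[Q]\|_2=O(b^{1/4})=o(\sqrt b)$.

Thus the shifts add $\Lambda+o_\Pb(1)$ to $\sqrt b\,U(\bar z)$, and their effect on $\sqrt b\,D(\bar z)$ and on $N(W(\bar z))/\sqrt b$ is negligible. Propositions \ref{prop:array} and \ref{prop:lin}, with the centring from Step 2, now give Theorem \ref{thm:local}. The case $g=0$ is the first claim of Theorem \ref{thm:79}. The second claim follows because $\Lambda>0$ for the function $x^2/(3\kappa\sigma_H^2)$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

The examples are built from random intervals that start independently at the points of $\mathbb Z$. Deleting all intervals that start at times $\le0$ makes $(Y_i)_{i\ge m}$ independent of $(Y_i)_{i\le0}$. Hence $\alpha(m)$ is at most twice the probability that one of the deleted intervals reaches $m$. All random ingredients below are independent.

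\medskip
\emph{Part (a).} Let $L_i$ be i.i.d.\ non-negative integers with $\Pb(L_i>m)=\frac12(m+1)^{-a-1}$ for $m\ge0$. Set $Y_t=0$ if $t$ lies in some interval $[i,i+L_i)$. Otherwise, which has positive probability, let $Y_t$ be an independent centred normal variable, scaled so that $\E Y_t^2=1$.

Then $\alpha(m)=O(m^{-a})$ and all moments exist. Given the intervals, $S_m$ is a shifted multiple of a $\chi^2$ variable whose degrees of freedom diverge, so (B3) holds. The number of $i\in[1,n/2]$ with $L_i>2\ell$ is binomial with mean at least $cn\ell^{-a-1}\ge c$. Any such $i$ produces a block with $\hat\sigma_j=0$.

\medskip
\emph{Construction for (b) and (c).} Let $(n_k)$ be a rapidly increasing sequence. In (b), take $\beta=1$ and $\lambda_k=1$. In (c), take $\beta=(1+s)/2$ and $\lambda_k=(\log n_k)^{-1/4}$. In both cases there is $\delta>0$ with $1/2+\delta<\beta/r$. Put
\[
\pi_k=\lambda_kn_k^{-\beta},\qquad L_k=\lfloor n_k^{\beta/(1+a)}\rfloor,\qquad H_k=n_k^{1/2+\delta}/L_k.
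\]
At each time, a \emph{burst} of type $k$ and length $L_k$ starts with probability $\pi_k$. Let $I_{i,k}$ count the bursts of type $k$ that cover $i$. With $\epsilon_i$ uniform on $\{-1,1\}$ and $\epsilon_i'$ uniform on $\{1,2\}$, set
\[
Y_i=c_1\epsilon_i\Bigl(\epsilon_i'+\sum_kH_kI_{i,k}\Bigr)^{1/2},
\]
where $c_1$ normalizes the variance. We choose $n_k$ so large that
\[
L_k\ge2L_{k-1},\qquad n_{k-1}\pi_k\le2^{-k},\qquad2+\sum_{k'<k}L_{k'}(1+H_{k'})\le\log\log n_k.
\]
Then $\|H_kI_{i,k}\|_{p/2}\le CH_k(L_k\pi_k)^{2/p}\le Cn_k^{1/2+\delta-\beta/r}$ is summable, which gives (B2). Also
\[
\alpha(m)\le2\sum_{k:L_k>m}L_k\pi_k\le2\sum_{k:L_k>m}L_k^{-a}\le Cm^{-a}.
\]
Conditioning on the bursts gives (B3), as in part (a).

Now let $n=n_k$, $\lambda=\lambda_k$ and $u=\log\log n$. With high probability, no burst of a type above $k$ meets $[1,n]$. From here on, ``burst'' means a burst of type $k$. Its length is $o(\ell)$.

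Let $G_j$ and $\bar H_j$ be the averages over $B_j$ of $\epsilon_i'+\sum_{k'<k}H_{k'}I_{i,k'}$ and of $H_kI_{i,k}$. Then $G_j\ge1$ and $\E G_1\le C$. Put
\[
x_j^0=\log(G_j/\E G_1),\qquad x_j=\log\bigl((G_j+\bar H_j)/\E G_1\bigr).
\]
Both rows are stationary and $1$-dependent. Since $\E\bar Y_j^2=1/\ell$ and $\omega\le2$, Lemma \ref{lem:low} shows that $\hat\nu$ equals $x$ plus a constant vector, up to an error $O_\Pb(b/\ell)=O_\Pb(\omega)$ in $\|\cdot\|_1$.

The summands of $G_j$ are $u$-dependent and bounded by $u$. So $\E|x_1^0|^4\le\E|G_1-\E G_1|^4\le Cu^6\ell^{-2}$, and $\max_j|x_j^0|\le\omega$ outside an event of probability $O(u^6/b)$. Put $J=\log(1+n^{1/2+\delta}/\ell)$. By concavity, $J\ge c\,\omega\log n$. When $\max_j|x_j^0|\le\omega$, the difference $x_j-x_j^0$ is at least $cJ$ if $B_j$ contains a whole burst. It is always at most $J$ times the number of bursts that meet $B_j$.

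\medskip
\emph{Part (b).} Apply Proposition \ref{prop:array}(a) to $x^0$ truncated at $\omega$. Since $h$ is $1$-Lipschitz, this gives constants $\theta^0$ with $b(U(x^0)-\theta^0)=O_\Pb(u^2\omega)=o_\Pb(J)$.

With probability tending to $e^{-1}$, no burst meets the blocks, and then $b(U(n)-\theta^0)/J=o_\Pb(1)$. With probability tending to $e^{-1}$, exactly one burst meets them and it lies inside one block. Then $b(U(n)-\theta^0)/J\ge c+o_\Pb(1)$.

Suppose $(U(n)-\theta_n)/v_n$ had a standard normal limit. The first event would force $v_n=o(J/b)$, and hence $b(U(n)-\theta^0)/J\pto0$. This contradicts the second event.

\medskip
\emph{Part (c).} Truncate $x$ at $M=\omega$, and write $x=\xi+e$ and $W(x)=W(\xi)-W[R]$ as in \eqref{eq:cancel}. A given block meets a burst with probability $(1+o(1))\lambda/\sqrt b$. Hence $\E|\xi_1|\le Cu^2\ell^{-1/2}$, and Proposition \ref{prop:array}(b) gives
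\[
\Bigl|\sum_jW_j(\xi)\Bigr|+\|W(\xi)\|_2=O_\Pb(u^2\omega)=o_\Pb(\lambda^2J).
\]
The number of bursts that meet the blocks is $(1+o_\Pb(1))\lambda\sqrt b$, and so is the number of blocks containing a whole burst. The probability that two blocks at cyclic distance three both meet a burst is $O(\lambda^2)=o(1)$.

So, with high probability, all $R_{j,j+3}$ vanish and $R_{\cdot\cdot}\ge c\lambda^2bJ$. Moreover, at most $C\sqrt b$ of the row sums $R_{j\cdot}$ are non-zero, and each is at most $2\sum_i|e_i|\le C\sqrt b\,J$. Consequently
\[
\sum_jW_j[R]\ge c\lambda^2J,\qquad\|W[R]\|_2\le CJb^{-1/4}=o(\lambda^2J).
\]
The numerator of $T(n)$ is thus at most $-c\lambda^2J$ with high probability, while the denominator is $o_\Pb(\lambda^2J)$. \qed

\subsection{Auxiliary Results from the Literature}\label{app:lit}

The first two results below are used in the proofs above. The other two serve only for the comparison with \cite{SWFD}.

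\begin{enumerate}
\item \emph{Covariance inequality} \cite[Section 1.2, Theorem 3]{Dou}. If the $\sigma$-fields generated by $\eta$ and $\eta'$ have mixing coefficient $\alpha$, then $|\Cov(\eta,\eta')|\le8\alpha^{1-2/u}\|\eta\|_u\|\eta'\|_u$ for $2<u\le\infty$.

\item \emph{Central limit theorem} \cite[Theorem 10.7]{Br07}. Let $(\eta_i)$ be strictly stationary and centred, with $\E|\eta_1|^u<\infty$ and $\sum_k\alpha(k)^{1-2/u}<\infty$ for some $u>2$. Then $v=\sum_{k\in\mathbb Z}\E\eta_0\eta_k$ converges absolutely, and $m^{-1/2}\sum_{i\le m}\eta_i\dto\No(0,v)$. If $v=0$, the convergence holds in $L^2$.

\item \emph{Tikhomirov's bound} \cite[Theorem 1]{Tik}. Suppose in addition that $v>0$, $\E|\eta_1|^{2+\delta}<\infty$ and $\alpha(k)\le Ck^{-\varrho(2+\delta)(1+\delta)/\delta^2}$, where $0<\delta\le1$ and $\varrho>1$. Then the sum of $m$ terms, divided by its standard deviation, has Kolmogorov distance $O(m^{-\vartheta/2})$ from $\No(0,1)$, where $\vartheta=\delta(\varrho-1)/(\varrho+1)$.

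\item \emph{Petrov's bound} \cite[Chapter V, Theorem 9]{Pet}. If a distribution function $F$ has second moment one and $0<\Delta=\sup|F-\Phi|<e^{-1/2}$, then $|F(x)-\Phi(x)|\le C\Delta\log(1/\Delta)/(1+x^2)$.
\end{enumerate}

The assumptions of \cite[Theorem 2.5]{SWFD} include $\kappa>0$ and $s>1/(1+\vartheta)$. They give (B1) and (B2) with $p=4+2\delta$ and $a=\varrho(2+\delta)(1+\delta)/\delta^2$. Here $a(1-4/p)=\varrho(1+\delta)/\delta>2$. So $r>2$, (B3) holds, and $\Var S_\ell=\ell\kappa^2+O(1)$. As in the proof of \cite[Lemma 3.7]{SWFD}, items 3 and 4 bound the integral in \eqref{eq:W} by $O(\ell^{-\vartheta/2}\log\ell)=o(b^{-1/2})$. Thus Theorem \ref{thm:79} contains that theorem.

\end{document}
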